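\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IH}{\mathbb{H}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dto}{\overset{d}{\to}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
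\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf Sharp entropy conditions for empirical processes of nonsmooth functions under functional dependence}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove a functional central limit theorem for nonsmooth functions of Bernoulli shifts whose one-step forecasts depend smoothly on a state variable. Its bracketing entropy condition is sharp and depends on the dimension of the state. For stationary processes with a scalar state and Lipschitz forecasts, it is Ossiander's condition for independent data. For locally stationary processes with dependence coefficients of order $k^{-\alpha}$, the weight $\eps^{-1/\alpha}$ in the entropy integral of Phandoidaen and Richter is lowered to $\eps^{-1/(2\alpha-1)}$, and their logarithmic factor is removed. We also show that a smoothness condition on the brackets, used but not stated in the earlier theory, cannot be omitted.
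\end{abstract}

\section{Introduction}

Bracketing is the usual route to weak convergence of an empirical process indexed by nonsmooth functions. For independent observations, Ossiander \cite{Oss} showed that it is enough to have
\begin{equation}\label{oss}
\int_0^1\sqrt{\IH(\eps,\sF,\|\cdot\|_2)}\,d\eps<\infty ,
\end{equation}
where $\IH$ is the bracketing entropy. Theorems for time series usually insert a weight into this integral which grows with the memory of the process. We determine which weight is needed under functional dependence. In several common models, none is needed.

For absolutely regular sequences, the basic result is \cite{DMR}. With a geometric rate and an envelope having more than two moments, it applies under the weight $\log(1/\eps)$. The recent paper \cite{DKMW} obtains the weight $\log^2(1/\eps)$ under geometric strong mixing, and \cite{SS} treats nonstationary mixing arrays. The bracketing theorems for martingales in \cite{Nis,DL} assume uniform control of the conditional variances. For Bernoulli shifts, \cite{Wu04} covers half lines and piecewise smooth functions.

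The closest work is that of Phandoidaen and Richter. They use the functional dependence measure of \cite{Wu05} and treat locally stationary processes, for H\"older classes in \cite{PR1} and for nonsmooth classes in \cite{PR2}. We adopt their framework. Let $\eps_i$, $i\in\Z$, be i.i.d., let $\sA_i=\sigma(\eps_i,\eps_{i-1},\dots)$, and let
\[
X_i=\Phi_{i,n}(\eps_i,\eps_{i-1},\dots)\in\R^d,\qquad Z_i=(X_i,X_{i-1},\dots).
\]
We call such a process stationary if the map $\Phi_{i,n}$ does not depend on $i,n$. For a class $\sF$ of measurable functions on $(\R^d)^{\N_0}\times[0,1]$, which may contain weights depending on $n$, we study
\[
\G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big\{f(Z_i,\tfrac in)-\E f(Z_i,\tfrac in)\big\},\qquad f\in\sF .
\]

To describe the results, suppose that the dependence coefficients are $O(k^{-\alpha})$, $\alpha>1$, and that the entropy is $O(\eps^{-r})$. The main theorem of \cite{PR2} requires $\frac1r>\frac12+\frac1{2(\alpha-1)}$. We show the following.
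\begin{itemize}
\item If the process is stationary and the forecasts are $s$-H\"older functions of a state in $\R^D$, the critical exponent $r^*$ is given by
\begin{equation}\label{rstar}
\frac1{r^*}=\frac12+\frac{(\frac12-\frac sD)_+}{2(\alpha-1)} .
\end{equation}
For $D<2s$, condition \eqref{oss} itself suffices under summable dependence.
\item Without stationarity, and for an arbitrary state, $\frac1r>\frac12+\frac1{4(\alpha-1)}$ suffices.
\item Both statements come from one entropy condition, for which we prove a matching lower bound.
\item Our brackets have to satisfy a forecast condition. Such a condition is used in the proof in \cite{PR2}, and without it the theorem stated there is false.
\end{itemize}

Section \ref{sec_main} contains the main result, Theorem \ref{main}, its applications and the lower bounds. Section \ref{sec_clt} deals with the finite-dimensional distributions and Section \ref{sec_max} with maximal inequalities and tightness. Section \ref{sec_concl} concludes. The longer proofs are in the Appendix.

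We use the following notation. The superscript $*(t)$ means that $\eps_t$ is replaced by an independent copy, and $**(t)$ that all of $\eps_t,\eps_{t-1},\dots$ are replaced. For a vector-valued process $Y$, the functional dependence measure is $\delta^Y_\nu(k)=\sup_{i,n}\|\,|Y_i-Y_i^{*(i-k)}|\,\|_\nu$. For an array $\xi=(\xi_i)_{i=1}^n$ of random variables, put
\[
\|\xi\|_{2,n}^2=\frac1n\sum_{i=1}^n\E\xi_i^2,\qquad S_n(\xi)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad \G_n(\xi)=S_n(\xi)-\E S_n(\xi).
\]
A function $f$ is identified with the array $f_i=f(Z_i,i/n)$. We write $\E_t=\E[\,\cdot\,|\sA_t]$, $P_t=\E_t-\E_{t-1}$ and $\sQ=\{1,2,4,\dots\}$. Outer expectations $\E^*$ and weak convergence are as in \cite{VW}. Constants $c,C>0$ may change from line to line.

\section{A functional central limit theorem with a sharp entropy condition}\label{sec_main}

Fix one of the filtrations $\sG_i=\sA_i$ or $\sG_i=\sigma(Z_i)$. The \emph{forecast} of an array $\xi$ is $\hat\xi_i=\E[\xi_i|\sG_{i-1}]$. Forecasts will be functions of a \emph{state} $Y_i$. This is a measurable function of $(\eps_{i-1},\eps_{i-2},\dots)$, possibly depending on $i,n$, with values in a measurable space $S$. Typical choices are $Z_{i-1}$, $X_{i-1}$ or the conditional mean of $X_i$.

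\begin{assum}[Dependence]\label{a_dep}
One of the following two cases holds.

\emph{(G) General case.} There are measurable $\omega_{i,n}:S\times S\to[0,\infty]$ and a nonincreasing sequence $\Delta$ such that for all $k,n\in\N$,
\begin{equation}\label{dep}
\big\|\big(\omega_{i,n}(Y_i,Y_i^{*(i-k)})\big)_i\big\|_{2,n}\le\Delta(k).
\end{equation}
Put $\vt=0$ and $b(q)=\sum_{q\le k<2q}\Delta(k)$.

\emph{(S) Stationary case.} The process $(X_i,Y_i)$ is stationary, and functions and brackets depend neither on time nor on $n$. The space $(S,\rho)$ is separable metric. There are $\vt>0$, $\vt\ne\frac12$, and $C_S$ such that, for all $t\in\N_0$ and $x>0$, every set of diameter at most $x$ is covered by at most $C_S2^t$ sets of diameter at most $2^{-\vt t}x$. Put
\[
\omega_{i,n}(y,y')=\rho(y,y')\{R(y)+R(y')\},\qquad b(q)=\sqrt q\,\big\|\rho(Y_0,Y_0^{**(-q)})\big\|_\nu ,
\]
where $R:S\to[0,\infty)$, $\|R(Y_0)\|_p<\infty$, and $p,\nu\in(2,\infty)$ satisfy $\frac1p+\frac1\nu<\frac12$.

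In both cases, $\beta(q):=\sum_{Q\in\sQ,\,Q\ge q}b(Q)$ is finite for $q\in\sQ$.
\end{assum}

The number $1/\vt$ is the dimension of the state. For $S=\R^D$ and $\rho(y,y')=|y-y'|^s$, $s\in(0,1]$, subdividing a cube gives the covering property for every $\vt\le s/D$. In case (G), $\beta(q)=\sum_{k\ge q}\Delta(k)$.

\begin{defi}\label{d_reg}
A square integrable array is \emph{regular} if it has the form $(g_i(Y_i))_i$ with measurable $g_i$ satisfying $|g_i(y)-g_i(y')|\le\omega_{i,n}(y,y')$. In case (S), $g_i$ must not depend on $i$.

We fix one of the following two notions of an \emph{admissible} bracket $[l,u]$ with width $h=u-l$.
\begin{itemize}
\item[(a)] The array $\tau(h):=(\widehat{h^2})^{1/2}$ is regular.
\item[(b)] The array $\tau(h):=\hat h$ is regular and $h_i\in\{0,M_i\}$. The constants $M_i$ are common to all brackets, and independent of $i$ in case (S).
\end{itemize}
In case (G) we also require $h\le F$, for a function $F$ which is common to all brackets.
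\end{defi}

Type (b) is meant for weighted indicators. From now on, $\IH$ counts admissible brackets unless we say otherwise.

\begin{assum}[Compatibility]\label{a_comp}
For each $f\in\sF$, the forecast $\hat f$ is regular and $\sup_n\|f\|_{2,n}<\infty$. In case (G), the following holds in addition for each $\eta>0$: we have $\|F\Ii_{\{F>\eta\sqrt n\}}\|_{2,n}\to0$, and $\sF$ has a finite partition, independent of $n$, into sets whose $\|\cdot\|_{2,n}$-diameter is at most $\eta$ for large $n$.
\end{assum}

Let $e_{j,n}$ be the infimum of all $\eps$ such that $\sF$ is covered by at most $2^{2^j}$ admissible brackets with $\|h\|_{2,n}\le\eps$. Define
\[
W(x)=\inf_{q\in\sQ}\{\sqrt q\,x+\beta(q)\},\qquad \kappa_j=2^{j(1/2-\vt)} .
\]
The function $W$ is increasing and subadditive, $W(0+)=0$, and $x\le W(x)\le x+\beta(1)$. Our main result follows from Theorem \ref{fidi} and Corollary \ref{tight}, by \cite[Theorem 1.5.4]{VW}.

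\begin{thm}\label{main}
Let Assumptions \ref{a_dep} and \ref{a_comp} hold, and suppose that
\begin{equation}\label{ent}
\lim_{J\to\infty}\limsup_{n\to\infty}\sum_{j\ge J}2^{j(1/2-\vt)}\,W\big(2^{\vt j}e_{j,n}\big)=0 .
\end{equation}
Then $\G_n$ is asymptotically tight in $\ell^\infty(\sF)$. In case (S), and in case (G) under Assumption \ref{a_clt},
\[
[\G_n(f)]_{f\in\sF}\dto[\G(f)]_{f\in\sF}\quad\text{in }\ell^\infty(\sF),
\]
where $\G$ is a tight centered Gaussian process with covariances $\lim_n\Cov(\G_n(f),\G_n(g))$.
\end{thm}

For $\vt>\frac12$, the $\kappa_j$ are summable. Then \eqref{ent} says that the tails of $\sum_j2^{j/2}e_{j,n}$ tend to zero, which is \eqref{oss}.

For $\vt=0$, put $W_n(f)=W(\|f\|_{2,n})$. If $\eps<W(e_{j,n})$, then $\IH(\eps,\sF,W_n)>2^j\log2$. So the sum in \eqref{ent} is at most $C\int_0^{W(e_{J,n})}\sqrt{\IH(\eps,\sF,W_n)}\,d\eps$, and \eqref{ent} follows from
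\begin{equation}\label{entW}
\lim_{\sigma\to0}\limsup_{n\to\infty}\int_0^\sigma\sqrt{\IH(\eps,\sF,W_n)}\,d\eps=0 .
\end{equation}
Balancing the two terms in $W$ gives, as $x\to0$,
\begin{equation}\label{Wpoly}
W(x)\asymp x^{\frac{2\alpha-2}{2\alpha-1}}\ \text{ if }\beta(q)\asymp q^{1-\alpha},\qquad
W(x)\asymp x\sqrt{\log(1/x)}\ \text{ if }\beta(q)\asymp e^{-cq}.
\end{equation}
Table \ref{tab} lists the resulting weights.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & $\beta(q)\asymp q^{1-\alpha}$ & $\beta(q)\asymp e^{-cq}$\\ \hline\hline
\cite[Theorem 2.3]{PR2} & $\eps^{-1/\alpha}\psi(\eps)$ & $\log(1/\eps)\psi(\eps)$\\ \hline
\cite[Theorem 2.3]{PR1}, H\"older classes & $\eps^{-1/\alpha}$ & $\log(1/\eps)$\\ \hline
Theorem \ref{main}, case (G) & $\eps^{-1/(2\alpha-1)}$ & $\sqrt{\log(1/\eps)}$\\ \hline
Theorem \ref{main}, case (S), $\vt>\frac12$ & $1$ & $1$
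\end{tabular}
\caption{Weights to be inserted into \eqref{oss}. For small $\eps$, $\psi(\eps)=\sqrt{\log(1/\eps)}\log\log(1/\eps)$.}
\label{tab}
\end{table}

\subsection{Application to stationary processes}

The coefficients $b(q)$ of case (S) are controlled by the functional dependence measure.

\begin{lem}\label{l_delta}
Let $Y_i\in\R^D$ be stationary, $s\in(0,1]$, $\nu\in[2,\infty)$, $\E|Y_0|^{\nu s}<\infty$ and $\delta^Y_{\nu s}(k)^s\le\Delta(k)$. Then
\[
\big\|\,|Y_0-Y_0^{**(-q)}|^s\big\|_\nu\le C_\nu\Big(\sum_{k\ge q}\Delta(k)^2\Big)^{1/2}.
\]
If $\Delta$ is nonincreasing and summable, then $\beta(1)<\infty$ for $\rho(y,y')=|y-y'|^s$.
\end{lem}

\begin{cor}\label{c_stat}
Let $(X_i,Y_i)$ be stationary with $Y_i\in\R^D$. Let the functions and brackets be square integrable and depend on $Z_i$ only. Call $(g(Y_i))_i$ regular if $|g(y)-g(y')|\le L|y-y'|^s$, for fixed $L$ and $s\in(0,1]$, and suppose that all $\hat f$, $f\in\sF$, are regular. Then $\G_n\dto\G$ in $\ell^\infty(\sF)$ in each of the following situations.
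\begin{itemize}
\item[(i)] $D<2s$ and \eqref{oss} holds. For some $\nu>2$, $\E|Y_0|^{\nu s}<\infty$ and $\delta^Y_{\nu s}(k)^s$ has a nonincreasing summable majorant.
\item[(ii)] $\E|Y_0|^{2s}<\infty$ and $\delta_{2s}^Y(k)^s=O(k^{-\alpha})$ with $\alpha>1$. The functions and the widths have a common envelope $F$ with $\|F(Z_0)\|_{2\bar p}<\infty$ for some $\bar p\in(1,\infty)$. Moreover $\IH(\eps,\sF,\|\cdot\|_2)=O(\eps^{-r})$ for some $r<r^*$, with $r^*$ from \eqref{rstar}.
\end{itemize}
\end{cor}

\begin{proof}
For (i), use Lemma \ref{l_delta} and Theorem \ref{main} with $R=L/2$, large $p$ and $\vt=s/D$.

For (ii), let $G=\sup|g|$, taken over the H\"older functions representing the $\hat f$ and the $\tau(h)$. By separability of $C(\R^D)$ this is a countable supremum, so $G(Y_0)^2\le\E[F(Z_0)^2|\sG_{-1}]$ and $\|G(Y_0)\|_{2\bar p}<\infty$. For small $\zeta>0$,
\[
|g(y)-g(y')|\le L^{1-\zeta}|y-y'|^{s(1-\zeta)}\{G(y)^\zeta+G(y')^\zeta\}.
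\]
We are thus in case (S) with $\rho=|y-y'|^{s(1-\zeta)}$, $\nu=2/(1-\zeta)$, $p=2\bar p/\zeta$ and $\vt=(1-\zeta)\min\{\frac sD,\frac12\}$. Lemma \ref{l_delta}, applied with exponents $s$ and $2$, gives $\beta(q)=O(q^{1-\alpha'})$, where $\alpha'=\frac12+(1-\zeta)(\alpha-\frac12)$. Since $e_{j,n}=O(2^{-j/r})$, \eqref{Wpoly} shows that \eqref{ent} holds if
\begin{equation}\label{expo}
\tfrac12-\vt+\tfrac{2\alpha'-2}{2\alpha'-1}\big(\vt-\tfrac1r\big)<0,
\quad\text{that is,}\quad \frac1r>\frac12+\frac{\frac12-\vt}{2(\alpha'-1)} .
\end{equation}
This is true for small $\zeta$.
\end{proof}

In the next example, all bounded brackets are admissible.

\begin{cor}\label{c_loc}
Let $X_i=Y_i+\eps_i\in\R$, where $Y_i$ is a stationary state and $\eps_i$ has an absolutely continuous density $\varphi$ with finite Fisher information $I$. Suppose that for some $\nu>2$, $\|Y_0\|_\nu<\infty$ and $\delta^Y_\nu$ has a nonincreasing summable majorant. Then $\G_n\dto\G$ in $\ell^\infty(\sF)$ for every uniformly bounded class $\sF$ of functions of $X_i$ which satisfies \eqref{oss} with ordinary brackets.
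\end{cor}

\begin{proof}
Take $\sG_i=\sA_i$ and truncate the brackets at the uniform bound. For $\varphi_y=\varphi(\cdot-y)$ we have $\|\sqrt{\varphi_y}-\sqrt{\varphi_{y'}}\|_{L^2(\R)}\le\frac12\sqrt I\,|y-y'|$. Hence $y\mapsto\int f\varphi_y$ and $y\mapsto\|h\sqrt{\varphi_y}\|_{L^2(\R)}$ are Lipschitz, uniformly over uniformly bounded $f,h$. Apply Corollary \ref{c_stat}(i) with brackets of type (a).
\end{proof}

This covers linear processes $X_i=\eps_i+\sum_{k\ge1}a_k\eps_{i-k}$ with such innovations, provided that $\|\eps_0\|_\nu<\infty$ and $|a_k|$ has a nonincreasing summable majorant.

\subsection{Application to empirical distribution functions}

\begin{cor}\label{c_edf}
Let $Y_i\in\R^D$ and $\IP(X_i\le x|\sA_{i-1})=G_{i,n}(x,Y_i)$, $x\in\R^d$, where each $G_{i,n}(x,\cdot):\R^D\to[0,1]$ is Lipschitz with constant $L$. For some $s\in(0,1]$ and a nonincreasing $\Delta$, let
\[
\delta^Y_{2s}(k)^s\le\Delta(k),\qquad\sum_k\Delta(k)\sqrt{\log k}<\infty .
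\]
Then $n^{-1/2}\sum_{i=1}^nw_i\{\Ii_{\{X_i\le x\}}-\IP(X_i\le x)\}$ converges in $\ell^\infty(\R^d)$ to a centered Gaussian process in each of the following situations.
\begin{itemize}
\item[(i)] $X_i$ is stationary and $w_i=1$.
\item[(ii)] $w_i=h_n^{-1/2}\mathcal K((i/n-v)/h_n)$, where $v\in(0,1)$, $h_n\to0$, $nh_n\to\infty$, and $\mathcal K$ is continuous with support in $[-1,1]$. There is a stationary $\tilde X_i=\tilde\Phi(\eps_i,\eps_{i-1},\dots)$ with continuous distribution function such that $X_i-\tilde X_i\to0$ in probability, uniformly in $|i/n-v|\le h_n$.
\end{itemize}
\end{cor}

\begin{proof}
We use case (G) with $\sG_i=\sA_i$, $\omega_{i,n}(y,y')=2|w_i|L^s|y-y'|^s$, and type (b) with $M_i=F_i=|w_i|$. The measure $\frac1n\sum_iw_i^2\IP^{X_i}$ has bounded mass. Cut each axis at $O(\eps^{-2})$ points so that the remaining open intervals have marginal mass at most $\eps^2/d$. For $x$ in a grid box $[x',x'')$, the indicator $\Ii_{\{\cdot\le x\}}$ lies between $\Ii_{\{\cdot\le x'\}}$ and $\Ii_{\{\cdot<x''\}}$. After multiplication by $w_i$, this gives $O(\eps^{-2d})$ brackets of size $\eps$. They are admissible, because the Lipschitz property passes to limits and $1\wedge z\le z^s$.

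Thus $e_{j,n}\le 2^{-c2^j}$ for large $j$, uniformly in $n$. With $q_j=2^{\lfloor c2^j\rfloor}$, the series $\sum_j2^{j/2}\sqrt{q_j}\,2^{-c2^j}$ converges, and
\[
\sum_j2^{j/2}\beta(q_j)\le C\sum_k\Delta(k)\sqrt{\log(2k)}<\infty .
\]
This proves \eqref{ent}.

In (i), the remaining assumptions follow from stationarity. In (ii), $\Ii_{\{X_i\le x\}}-\Ii_{\{\tilde X_i\le x\}}\to0$ in $L^2$ for each $x$, uniformly in the window, and the same holds for each coordinate. Hence a fixed fine grid provides the partition in Assumption \ref{a_comp}. Assumption \ref{a_clt} follows as well, since $\frac1n\sum_iw_iw_{i+k}\to\int\mathcal K^2$.
\end{proof}

Corollaries 2.5 and 2.6 of \cite{PR2} need $s\le\frac12$, and thus a dependence measure of order $k^{-\alpha}$ with $\alpha>2$. Here $\delta_2^Y(k)=O(k^{-\alpha})$ with $\alpha>1$ is enough, in any dimension.

\subsection{Comparison with earlier results and optimality}

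The setting of \cite{PR2}, with nonincreasing $\Delta$, falls under case (G). In the notation of that paper, take $\sG_i=\sigma(Z_i)$, $Y_i=Z_{i-1}$ and
\[
\omega_{i,n}(z,z')=D_n^\infty(\tfrac in)\,|z-z'|_{L,s}^s\,\{R(z,\tfrac in)+R(z',\tfrac in)\}.
\]
H\"older's inequality gives \eqref{dep} with their $\Delta$, up to the factor $\mathbb D_n^\infty$, which their Corollary 4.6 assumes to be constant. Their distance is, up to constants, $V(\|f\|_{2,n})$ with
\[
V(x)=x+\sum_{k\ge1}x\wedge\Delta(k)=\inf_{q\in\N}\Big\{qx+\sum_{k\ge q}\Delta(k)\Big\}\ge W(x)/\sqrt2 .
\]
Since $\psi(\eps)\to\infty$, their entropy condition, read with admissible brackets, implies \eqref{entW}. We do not need their submultiplicativity condition on $\beta$, and a Lindeberg condition replaces their higher moments of the envelope.

Two of our requirements are not stated in \cite[Theorem 2.3]{PR2}. The first is the partition in Assumption \ref{a_comp}. It excludes classes such as $f_k=\Ii_{\{k=n\}}f$, $k\in\N$, for which tightness obviously fails. The second is admissibility. The proof of \cite[Theorem 4.4]{PR2} applies the forecast condition to the truncated widths $\min\{\Delta_jf,2m_j\}$, although it is assumed only for the members of $\sF$. We impose it on the widths themselves. Some such condition is necessary.

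\begin{prop}\label{p_counter}
There are i.i.d.\ $X_i$ and a countable class $\sF$ of $\{-1,1\}$-valued functions of $Z_i$ with the following properties. The ordinary $L^2$-bracketing numbers are $O(\eps^{-8})$. For all $f$ and $z$, $\E[f(Z_i)|Z_{i-1}=z]=0$ and $\E[f(Z_i)^2|Z_{i-1}=z]=1$. Nevertheless $\sup_{f\in\sF}\G_n(f)\to\infty$ in probability.
\end{prop}

This class meets all stated hypotheses of \cite[Theorem 2.3]{PR2}, for instance with $\Delta(k)=k^{-2}$.

The next theorem shows that no weaker bound on the entropy can replace \eqref{ent}. For $\vt>\frac12$ the condition is already that of the independent case, so we consider $\vt<\frac12$.

\begin{thm}\label{lower}
Let $\Delta\ge0$, $\Delta(1)=1$, and let $k^\alpha\Delta(k)$ be nonincreasing for some $\alpha>1$. Put $W_\Delta(x)=\inf_{q\in\sQ}\{\sqrt q\,x+\sum_{k\ge q}\Delta(k)\}$.
\begin{itemize}
\item[(i)] Let $\vt\in[0,\frac12)$, and let $e_j>0$ be nonincreasing with $\sum_j\kappa_jW_\Delta(2^{\vt j}e_j)=\infty$. Then there are a stationary process and a uniformly bounded class which satisfy Assumptions \ref{a_dep} and \ref{a_comp} with this $\vt$, with $W\le2W_\Delta$ and with $e_{j,n}\le e_j$, such that $\sup_f|\G_n(f)|$ is not bounded in probability.
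\item[(ii)] If $D>2s$, then Corollary \ref{c_stat}(ii) fails for every $r>r^*$, even with $Y_i=X_{i-1}$.
\end{itemize}
\end{thm}

For $\vt=0$, the functions in (i) depend only on a scalar $X_{i-1}$ and on time, and they are Lipschitz in $X_{i-1}$. So the gain from a low-dimensional state is lost if the functions may vary freely with time.

\section{A central limit theorem for finitely many functions}\label{sec_clt}

Case (S) needs no further assumption. In case (G) we use the following weak form of local stationarity. For $\sG_i=\sA_i$, it holds automatically when $X_i$ is stationary and the functions depend on $Z_i$ only.

\begin{assum}\label{a_clt}
We have $\sG_i=\sA_i$, and for all $f,g\in\sF$:
\begin{itemize}
\item[(i)] $\|f\Ii_{\{|f|>\eta\sqrt n\}}\|_{2,n}\to0$ for each $\eta>0$;
\item[(ii)] $\lim_m\limsup_n\|f-f^{(m)}\|_{2,n}=0$, where $f_i^{(m)}=\E[f_i|\eps_i,\dots,\eps_{i-m+1}]$;
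\item[(iii)] $\frac1n\sum_{i=1}^{n-k}\Cov(f_i,g_{i+k})$ converges for each $k\ge0$.
\end{itemize}
\end{assum}

\begin{thm}\label{fidi}
Let Assumptions \ref{a_dep} and \ref{a_comp} hold, and in case (G) also Assumption \ref{a_clt}. Then the covariances of $\G_n$ converge, and its finite-dimensional distributions converge to the corresponding centered normal laws.
\end{thm}

Assumption \ref{a_clt} plays no role for tightness. In Theorem \ref{main} it may be replaced by any other hypotheses giving this conclusion, such as those of \cite[Theorem 3.5]{PR2}.

\section{Maximal inequalities and asymptotic tightness}\label{sec_max}

Assumption \ref{a_dep} is in force in this section. The constants $C$ are universal in case (G), and depend only on $\vt,C_S,p,\nu,\|R(Y_0)\|_p$ in case (S). As in \cite{Wu04,PR2}, we split $f$ into the martingale differences $f-\hat f$ and the forecast $\hat f$.

\subsection{Maximal inequalities}

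For $q\in\sQ$, let
\[
B_q(\xi)=\frac1{\sqrt n}\sum_{i=1}^n(\E_{i-q}\xi_i-\E_{i-2q}\xi_i).
\]
By Kolmogorov's zero-one law, in $L^2$,
\begin{equation}\label{dyadic}
\frac1{\sqrt n}\sum_{i=1}^n(\E_{i-q}\xi_i-\E\xi_i)=\sum_{Q\in\sQ,\,Q\ge q}B_Q(\xi).
\end{equation}
The dimension enters only through the following lemma.

\begin{lem}\label{l_block}
For any set of at most $2^{2^{j+2}}$ regular arrays $g$, and any $q\in\sQ$,
\[
\E\max_g|B_q(g)|\le C\,b(q)\sum_{t=0}^j\kappa_t .
\]
\end{lem}

For $N$ arrays, the usual factor $(\log N)^{1/2}$ is thus replaced by $(\log N)^{(1/2-\vt)_+}$. The reason is that, once its recent innovations are fixed, a stationary state stays close to one point, the same for all $i$. Near this point we approximate $g$ on partitions of increasing fineness, as in the bounds for Wasserstein distances in \cite{Dud,FG}.

The second tool is a form of the classical fact that sums of nonnegative variables have sub-Gaussian lower tails (cf.\ \cite{Mau}). For $a>0$ let $\phi_a(x)=x-a(1-e^{-x/a})\ge0$. Taylor's formula and the bound $\phi_a'(x)\le1\wedge(x/a)$ give
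\begin{equation}\label{phi}
\phi_a(x)\le\frac{x^2}a\quad(x\ge-a),\qquad
\phi_a(x)\le\max_{0\le w\le1}\Big(wx-\frac{aw^2}2\Big)\le x\wedge\frac{x^2}{2a}\quad(x\ge0).
\end{equation}

\begin{lem}\label{l_exp}
Let $q\in\N$ and $a>0$. For $N$ integrable arrays $\lambda\ge-a$ adapted to a filtration $(\mathcal H_i)$,
\[
\E\max_\lambda\sum_{i=1}^n\big\{\E[\lambda_i-\phi_a(\lambda_i)|\mathcal H_{i-q}]-\lambda_i\big\}\le qa\log N .
\]
\end{lem}

\subsection{Asymptotic tightness}

Fix $n$ and $J\ge0$. For each $j\ge J$, cover $\sF$ by at most $2^{2^j}$ admissible brackets of size at most $\sigma_j>0$, and assign to each $f$ one bracket $[l_j,u_j]$ containing it. Let $\sP_j$ be the partition of $\sF$ generated by the assignments at levels $J,\dots,j$, so that $|\sP_j|\le2^{2^{j+1}}$. Let $\pi_jf$ be a fixed element of the cell of $f$ in $\sP_j$. For $q_J\le q_{J+1}\le\dots$ in $\sQ$, put
\[
\Gamma=\sum_{j\ge J}\sqrt{q_j2^j}\,\sigma_j+\sum_{t\ge0}\kappa_t\,\beta(q_{t\vee J}),\qquad
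a_j=\frac{\sqrt n\,\sigma_j}{\sqrt{q_j2^j}} .
\]
The $a_j$ are chosen so that
\begin{equation}\label{balance}
\frac{q_j2^ja_j}{\sqrt n}=\frac{\sqrt n\,\sigma_j^2}{a_j}=\sqrt{q_j2^j}\,\sigma_j .
\end{equation}
We first treat regular arrays.

\begin{prop}\label{p_reg}
Let $K>J$, and let $g^f$, $f\in\sF$, be regular arrays depending only on the cell of $f$ in $\sP_K$. For $J\le j<K$, let $\tau_j$ be an array depending only on the cell of $f$ in $\sP_j$, with $\|\tau_j\|_{2,n}\le\sigma_j$ and $|g^f-g^{f'}|\le\tau_j$ for $f,f'$ in this cell. Suppose that $|g^f|\le\tau_J\le\bar\tau$, where $\bar\tau$ does not depend on $f$. Then
\[
\E\max_f\G_n(g^f)\le C\Gamma+\E S_n\big((\bar\tau-a_J)_+\big).
\]
\end{prop}

\begin{thm}\label{t_max}
Let all $\hat f$, $f\in\sF$, be regular, and let $F$ dominate the widths at level $J$. Then
\[
\E^*\sup_{f\in\sF}|\G_n(f-\pi_Jf)|\le C\Big\{\Gamma+\frac{\sqrt n}{a_J}\big\|F\Ii_{\{F>a_J\}}\big\|_{2,n}^2\Big\}.
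\]
\end{thm}

Both proofs chain along decreasing upper bounds. All links then have the same sign, and Lemma \ref{l_exp} takes the place of adaptive truncation. The idea of keeping a chain smooth comes from \cite{PR1}, where a different construction is used. In \cite{PR2}, the factor $\psi$ arises because the conditional variances are bounded level by level. We dominate their combined contribution by a single regular array and apply Proposition \ref{p_reg} to it.

\begin{cor}\label{tight}
Under Assumptions \ref{a_dep}, \ref{a_comp} and condition \eqref{ent}, $\G_n$ is asymptotically tight in $\ell^\infty(\sF)$.
\end{cor}

\section{Conclusion}\label{sec_concl}

Under functional dependence, the entropy that a nonsmooth class may have is governed by the memory of the process and by the dimension of the state which drives the forecasts. For stationary processes of dimension $1/\vt<2$, Ossiander's condition suffices. Above this dimension, and for time-varying classes, the sharp condition is \eqref{ent}.

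The lower bound is a worst-case statement, and it is proved for coefficients with $k^\alpha\Delta(k)$ nonincreasing. At the borderline $D=2s$ we have found the critical exponent $r^*=2$, but not the exact condition.

\section{Appendix}

\subsection{Proofs of Section \ref{sec_main}}

\begin{proof}[Proof of Lemma \ref{l_delta}]
By Schoenberg's theorem \cite{Sch}, $(\R^D,|\cdot|^s)$ has an isometric embedding $\iota$ into a separable Hilbert space. Put $\xi=\iota(Y_0)$ and $\xi_k=\E[\xi|\eps_{-1},\dots,\eps_{-k}]$. The martingale differences
\[
\xi_k-\xi_{k-1}=\E[\xi-\xi^{*(-k)}|\eps_{-1},\dots,\eps_{-k}]
\]
have $L^\nu$-norm at most $\Delta(k)$. Moreover $\|\xi-\xi^{**(-q)}\|_\nu\le2\|\xi-\xi_{q-1}\|_\nu$. Burkholder's inequality in Hilbert space gives the first claim. For nonincreasing $\Delta$ it follows that $b(q)\le C\sqrt q\sum_{Q\in\sQ,Q\ge q}\sqrt Q\Delta(Q)$. Hence $\beta(1)\le C\sum_{Q\in\sQ}Q\Delta(Q)<\infty$.
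\end{proof}

\begin{proof}[Proof of Proposition \ref{p_counter}]
Let $X_i=(\eta_i,U_i)$, where $\eta_i$ is a symmetric sign and $U_i$ is independent of it and uniform on $[0,1)$. Enumerate as $(m_t,A_t)$, $t\ge1$, all pairs in which $m\in\N$ and $A\subset[0,m^{-1/3})$ is a finite union of intervals with rational endpoints. For each dyadic interval $I\subset[0,1)$ of length $2^{-t}$, put
\[
f_{t,I}(Z_i)=\eta_i(1-2\cdot\Ii_{E_{t,I}}),\qquad
E_{t,I}=\{U_i\in A_t,\ U_{i-k}\in I\text{ for some }1\le k\le m_t\}.
\]
The two conditional moments are $0$ and $1$.

All $f_{t,I}$ with $E_{t,I}$ inside a given event $E$ lie in the bracket with ends $\eta_i\pm2\cdot\Ii_E$, whose size is $4\IP(E)^{1/2}$. Let $\ell\in\N$. If $m_t>2^{3\ell}$, take $E=\{U_i<2^{-\ell}\}$. If $m_t\le2^{3\ell}$ and $t\ge4\ell$, take
\[
E=\{U_{i-k}\in I'\text{ for some }1\le k\le2^{3\ell}\},
\]
where $I'\supset I$ is dyadic of length $2^{-4\ell}$. In both cases $\IP(E)\le2^{-\ell}$. Fewer than $2^{4\ell}$ functions remain. So $1+2^{4\ell+1}$ brackets of size $4\cdot2^{-\ell/2}$ cover $\sF$.

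Almost surely, $U_1,\dots,U_n$ are distinct. Choose $t$ such that $m_t=n$ and $A_t$ contains exactly those of them with $U_i<n^{-1/3}$ and $\eta_i=-1$. Choose $I\ni U_0$. Then
\[
\G_n(f_{t,I})=\frac1{\sqrt n}\sum_{i=1}^n\eta_i+\frac2{\sqrt n}\#\{1\le i\le n:U_i<n^{-1/3},\ \eta_i=-1\}=n^{1/6}+O_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For $x\in(0,1]$, let $Q(x)$ be the largest $Q\in\sQ$ with $\sqrt Q\Delta(Q)\ge x$. The assumption on $\Delta$ gives $\sum_{k\ge q}\Delta(k)\le Cq\Delta(q)$. Taking $q=2Q(x)$, we obtain
\begin{equation}\label{WQ}
W_\Delta(x)\le Cx\sqrt{Q(x)} .
\end{equation}

\emph{Step 1: the process.} Put $\vt'=\vt$ if $\vt>0$, and $\vt'=2$ otherwise. Let $\rho_m=2^{-\vt'm}$ and $Q_m=Q(\rho_m)$, which is nondecreasing in $m$. On $S=\{-1,1\}^\N$, let $\rho(y,y')=\rho_m$ if $m$ is the first digit at which $y,y'$ differ. For $\vt>0$, this space has the covering property with $C_S=1$.

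Let $\eps_i$ consist of a uniform variable $U_i$ and symmetric signs $\zeta_{i,m}$, $m\ge1$, all independent. They can be encoded in one real variable. Define
\[
Y_{i,m}=\zeta_{T_{i,m},m},\qquad T_{i,m}=\operatorname*{arg\,max}_{i-Q_m\le t<i}U_t,\qquad X_{i-1}=\sum_m4^{-m}Y_{i,m}.
\]
Then $Y_i$ is a function of $X_{i-1}$.

Replacing $\eps_{i-k}$ can change digit $m$ only if $Q_m\ge k$ and $T_{i,m}=i-k$ before or after the replacement. This has probability at most $2/Q_m$. If $m_0$ is the first index with $Q_{m_0}\ge k$, it follows that
\begin{equation}\label{exdep}
\E\rho(Y_i,Y_i^{*(i-k)})^2\le\sum_{m\ge m_0}\frac{2\rho_m^2}{Q_m}\le C\frac{\rho_{m_0}^2}{Q_{m_0}}\le C\Delta(k)^2 .
\end{equation}
Likewise $\rho(Y_i,Y_i^{**(i-k)})\le\rho_{m_0}\le\sqrt k\Delta(k)$, because $\sqrt k\Delta(k)$ is nonincreasing. If there is no such $m_0$, both distances vanish.

For $\vt=0$ we are therefore in case (G), with $\omega_{i,n}=c\rho$ and $W=W_\Delta$. For $\vt>0$ we are in case (S), with constant $R$ and $b(q)\le q\Delta(q)$. In that case $\beta(2q)\le2\sum_{k\ge q}\Delta(k)$, and so $W\le2W_\Delta$.

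For a finite nonempty set $A$ of digits, let $\chi_A(y)=\prod_{m\in A}y_m$. Conditioning on the $U_t$ shows that $\E\chi_A(Y_0)=0$, that $\E\chi_A(Y_0)\chi_{A'}(Y_k)=0$ for $A\ne A'$, and that
\[
\E\chi_A(Y_0)\chi_A(Y_k)=\IP(T_{0,m}=T_{k,m}\text{ for all }m\in A).
\]
Two windows of length $Q$ shifted by $k$ have different maximizers with probability at most $2|k|/Q$. Summing over $Q\in\sQ$ with $Q\ge Q_{\min A}$ shows that the last probability is at least $\frac12$ for $|k|\le Q_{\min A}/8$. Hence
\begin{equation}\label{lrv}
\sum_{k\in\Z}\E\chi_A(Y_0)\chi_A(Y_k)\ge Q_{\min A}/16 .
\end{equation}

\emph{Step 2: the levels.} We may assume $e_j\le2^{-j/2}$. Indeed, after replacing $e_j$ by $e_j\wedge2^{-j/2}$, each changed term of the series is still at least $1$. From every nonempty group $\{j\ge1:2^{-t-1}<e_j\le2^{-t}\}$ select the largest index, and let $\sJ$ be the set of selected indices. Since $\kappa_j$ grows geometrically and $W_\Delta(2x)\le2W_\Delta(x)$,
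\begin{equation}\label{select}
\sum_{j\in\sJ}\kappa_jW_\Delta(x_j)=\infty,\qquad\sum_{j\in\sJ,\,e_j\le x}e_j\le4x\quad(x>0),
\end{equation}
where $x_j=2^{\vt j}e_j\le1$. Let $m_j$ be the first $m\ge1$ with $\rho_m\le x_j$. Then $x_j\le2^{\vt'}\rho_{m_j}$ and $Q_{m_j}\ge Q(x_j)$.

\emph{Step 3: the class.} For $j\in\sJ$ we define $2^j$ functions $\varphi_{j,\ell}$ with disjoint supports, bounded by $1$. If $\vt>0$, they are the indicators of the possible values of $(y_{m_j},\dots,y_{m_j+j-1})$. If $\vt=0$, they depend on time $v$:
\[
\varphi_{j,\ell}(y,v)=y_{m_j}\Lambda(2^jv-\ell+1),\qquad\Lambda(v)=(v\wedge(1-v))_+ .
\]
For a small $c_0\le\frac18$, let $\sF$ consist of the functions
\[
c_0\sum_{j\in\sJ}e_j\sum_{\ell=1}^{2^j}t_{j,\ell}\,\varphi_{j,\ell},\qquad t_{j,\ell}\in\{-1,1\},
\]
evaluated at $(Y_i,i/n)$. They coincide with their forecasts.

Suppose $\rho(y,y')=\rho_m$. Only levels which use a digit $\ge m$ contribute to the difference of the values at $y$ and $y'$. For these levels, $e_j\le\rho_{m_j+j-1}\le\rho_m$ if $\vt>0$, and $e_j\le4\rho_m$ if $\vt=0$. By \eqref{select}, the difference is at most $32c_0\rho_m$. So the forecasts are regular if $c_0$ is small.

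There are at most $2^{2^j}$ choices of signs at the levels below $j$, and the other levels contribute at most $4c_0e_j$ in supremum norm. This gives brackets of constant width at most $e_j$, which are admissible of type (a) with $F=1$. Thus $e_{j,n}\le e_j$, and Assumption \ref{a_comp} holds.

\emph{Step 4: unboundedness.} We have $\sup_f\G_n(f)=c_0\sum_{j\in\sJ}e_j\sum_\ell|\G_n(\varphi_{j,\ell})|$. By the central limit theorem for bounded finitely dependent arrays, finitely many of the $\G_n(\varphi_{j,\ell})$ converge jointly to centered normal variables $N_{j,\ell}$. By \eqref{lrv},
\[
\E N_{j,\ell}^2\ge c2^{-j}Q_{m_j}.
\]
For $\vt>0$, this uses that $\varphi_{j,\ell}-2^{-j}$ is a sum of $2^j-1$ distinct terms $\pm2^{-j}\chi_A$. For $\vt=0$, it uses $\int\Lambda(2^jv)^2dv=2^{-j}/12$.

Put $\Sigma_K=\sum_{j\in\sJ,j\le K}e_j\sum_\ell|N_{j,\ell}|$. By \eqref{WQ} and \eqref{select},
\[
\E\Sigma_K\ge c\sum_{j\in\sJ,\,j\le K}\kappa_jx_j\sqrt{Q(x_j)}\to\infty .
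\]
Since $\|\Sigma_K\|_2\le\sqrt{\pi/2}\,\E\Sigma_K$, the Paley--Zygmund inequality gives $\IP(\Sigma_K>\E\Sigma_K/2)\ge1/(2\pi)$. Therefore $\liminf_n\IP(\sup_f\G_n(f)>x)\ge1/(2\pi)$ for every $x$. This proves (i).

\emph{Step 5: proof of (ii).} We may assume $r^*<r<2$. Take $\Delta(k)=k^{-\alpha}$ and $e_j=2^{-j/r}$. Choose $\vt\in(\frac sD,\frac12)$ so close to $\frac sD$ that \eqref{expo} fails for $\alpha'=\alpha$. By \eqref{Wpoly}, part (i) applies. Put $z=2^{-\vt D/s}<\frac12$ and
\[
\iota(y)=\Big(\sum_{t\ge0}z^ty_{tD+k}\Big)_{k=1,\dots,D}.
\]
Then $|\iota(y)-\iota(y')|^s\asymp\rho(y,y')$. Redefine $X_{i-1}=\iota(Y_i)$ and take it as the state. By \eqref{exdep}, it has the required dependence measure. Extend each function $g$ of the class to $\R^D$ by $x\mapsto\inf_y\{g(y)+L|x-\iota(y)|^s\}$ with $L$ large, and truncate at the uniform bound. The extensions are $s$-H\"older with constant $L$, and their supremum distances are no larger than before. So the entropy is $O(\eps^{-r})$, while $\G_n$ is unchanged.
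\end{proof}

\subsection{Proofs of Section \ref{sec_max}}

We repeatedly use a direct consequence of Definition \ref{d_reg}. If $g^1,\dots,g^m$ are regular and $\Theta:\R^m\to\R$ is $L$-Lipschitz for the maximum norm, then $\Theta(g^1,\dots,g^m)/L$ is regular. In case (G), $\Theta$ may depend on $i$.

\begin{proof}[Proof of Lemma \ref{l_block}]
Martingale differences $d_i\in\R^N$ satisfy $\E|\sum_id_i|_{p'}^2\le(p'-1)\sum_i\E|d_i|_{p'}^2$ for the $\ell^{p'}$-norm, $p'\ge2$; see \cite{Pin}. With $p'=2\vee\log N$, this gives
\begin{equation}\label{nem}
\E\Big|\sum_id_i\Big|_\infty^2\le C\log(2N)\sum_i\E|d_i|_\infty^2 .
\end{equation}
The summands of $B_q$ are martingale differences along each residue class modulo $q$. Summing over the classes and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{Bq}
\|B_q(\xi)\|_2\le\sqrt q\,\|\xi\|_{2,n},\qquad
\E\max_\xi|B_q(\xi)|\le C\sqrt{q\log(2N)}\,\|\bar\xi\|_{2,n},
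\end{equation}
where the maximum is over $N$ arrays with $|\xi|\le\bar\xi$.

\emph{Case (G).} For regular $g$ and $k\ge1$,
\begin{equation}\label{proj}
|P_{i-k}g_i(Y_i)|=\big|\E_{i-k}[g_i(Y_i)-g_i(Y_i^{*(i-k)})]\big|\le\E_{i-k}\,\omega_{i,n}(Y_i,Y_i^{*(i-k)}).
\end{equation}
Write $B_q(g)=\sum_{q\le k<2q}n^{-1/2}\sum_iP_{i-k}g_i(Y_i)$. Applying \eqref{nem} and \eqref{dep} for each $k$ gives the bound $C2^{j/2}b(q)$.

\emph{Case (S).} Let $\mu$ be the law of $(\eps_{-1},\dots,\eps_{-q+1})$. Let $Y_i^v$ be obtained from $Y_i$ by replacing $(\eps_{i-1},\dots,\eps_{i-q+1})$ with a fixed value $v$. By stationarity, its law $\mu_v$ does not depend on $i$. By independence and Fubini's theorem,
\[
B_q(g(Y))=\int B_q(g(Y^v))\,\mu(dv).
\]
Put $\gamma_v=\|\rho\|_{L^\nu(\mu_v\otimes\mu_v)}$ and $R_v=\|R\|_{L^p(\mu_v)}$. Given the recent innovations, $Y_0$ and $Y_0^{**(-q)}$ are independent with law $\mu_v$. H\"older's inequality therefore yields $\sqrt q\int\gamma_vR_v\,d\mu\le b(q)\|R(Y_0)\|_p$. It remains to prove, for fixed $v$,
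\begin{equation}\label{fixedv}
\E\max_g|B_q(g(Y^v))|\le C\sqrt q\,\gamma_vR_v\sum_{t=0}^j\kappa_t .
\end{equation}
We may assume $0<\gamma_v,R_v<\infty$, since every $g$ is $\mu_v$-a.s.\ constant if one of them vanishes.

By averaging over $y_0$, there is a point $y_0$ with
\[
\gamma_v^{-\nu}\int\rho(y,y_0)^\nu\mu_v(dy)+R_v^{-p}R(y_0)^p\le2 .
\]
The function $A(y)=\gamma_v^{-\nu}\rho(y,y_0)^\nu+R_v^{-p}R(y)^p$ then satisfies $A(y_0)\le2$ and $\int A\,d\mu_v\le3$. Define the shells $S^{(0)}=\{A\le2\}$ and $S^{(m)}=\{2^m<A\le2^{m+1}\}$, $m\ge1$, and put
\[
r_m=4\cdot2^{(m+1)(1/\nu+1/p)}\gamma_vR_v .
\]
Since $\mu_v(S^{(m)})\le3\cdot2^{-m}$ and $\frac1\nu+\frac1p<\frac12$,
\begin{equation}\label{shell}
\sum_mr_m\,\mu_v(S^{(m)})^{1/2}\le C\gamma_vR_v .
\end{equation}
The set $S^{(m)}\cup\{y_0\}$ has diameter at most $2\cdot2^{(m+1)/\nu}\gamma_v$, and $R\le2^{(m+1)/p}R_v$ on it. Hence $|g-g(y_0)|\le r_m$ on $S^{(m)}$. By the covering property, for each $t\ge0$ we can split $S^{(m)}$ into at most $C_S2^t$ Borel cells on which every $g$ oscillates by at most $2^{-\vt t}r_m$.

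Let $\Pi_t$ map each point to a fixed point of its cell at level $t$. Put $\psi_j=\Pi_j$, $\psi_t=\Pi_t\circ\psi_{t+1}$ for $0\le t<j$, and $\psi_{-1}\equiv y_0$. Then
\[
g=g(y_0)+\sum_{t=0}^j(g\circ\psi_t-g\circ\psi_{t-1})+(g-g\circ\psi_j).
\]
The constant does not contribute to $B_q$. The $t$-th summand is a function of $\psi_t$, bounded by $2^{-\vt(t-1)}r_m$ on $S^{(m)}$. Its contribution to the left side of \eqref{fixedv} is therefore at most
\begin{align*}
\sum_m2^{-\vt(t-1)}r_m\sum_{y\in\psi_t(S^{(m)})}\E\big|B_q(\Ii_{\{\psi_t(Y^v)=y\}})\big|
&\le C\sqrt q\sum_m2^{-\vt t}r_m\big(2^t\mu_v(S^{(m)})\big)^{1/2}\\
&\le C\sqrt q\,\gamma_vR_v\kappa_t .
\end{align*}
Here we used the first bound in \eqref{Bq}, the Cauchy--Schwarz inequality and \eqref{shell}. The last term has the envelope $2^{-\vt j}\sum_mr_m\Ii_{S^{(m)}}$. By the second bound in \eqref{Bq} and \eqref{shell}, it contributes at most $C\sqrt q\,\gamma_vR_v\kappa_j$. This proves \eqref{fixedv}.
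\end{proof}

\begin{proof}[Proof of Lemma \ref{l_exp}]
Let $d_i$ be the $i$-th summand and $x_i=\E[e^{-\lambda_i/a}|\mathcal H_{i-q}]$. Then $\E[e^{d_i/a}|\mathcal H_{i-q}]=x_ie^{1-x_i}\le1$. So the sum $\Sigma$ of the $d_i$ over one residue class modulo $q$ satisfies $\E e^{\Sigma/a}\le1$. Jensen's inequality gives $\E\max_\lambda\Sigma\le a\log N$. Now add the $q$ classes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_reg}]
\emph{Step 1: the chain.} Let $U_j$ be the maximum of $g^{f'}$ over the cell of $f$ in $\sP_j$. These arrays are regular, $U_J\ge\dots\ge U_K=g^f$, $|U_J|\le\tau_J$ and $U_j-U_K\le\tau_j$. Put $\lambda_j=U_j-U_{j+1}\ge0$ and $\lambda_*=-(U_J\wedge a_J)\ge-a_J$. Then
\begin{equation}\label{chain}
g^f=(U_J-a_J)_+-\lambda_*-\sum_{j=J}^{K-1}\lambda_j .
\end{equation}
The first term satisfies $\G_n((U_J-a_J)_+)\le S_n((\bar\tau-a_J)_+)$.

Attach the parameters $(q,a)=(q_j,a_j)$ to $\lambda_j$, and $(q_J,a_J)$ to $\lambda_*$. Let $\sqrt n\,\Xi(\lambda)$ be the sum in Lemma \ref{l_exp} for the filtration $(\sA_i)$. For any square integrable array $\chi\ge\phi_a(\lambda)$, \eqref{dyadic} gives
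\begin{equation}\label{link}
-\G_n(\lambda)\le\Xi(\lambda)+\E S_n(\chi)+\sum_{Q\in\sQ,\,Q\ge q}B_Q(\chi-\lambda).
\end{equation}
The link $\lambda_j$ is determined by a cell of $\sP_{j+1}$, and $\lambda_*$ by a cell of $\sP_J$. By Lemma \ref{l_exp} and \eqref{balance}, the expected maxima of all the $\Xi$ add up to at most $C\Gamma$.

\emph{Step 2: the choice of $\chi$.} We need majorants whose partial sums stay regular, with a constant that does not depend on the number of levels. Put $T_{J-1}=0$ and, for $J\le j<K$,
\[
T_j=\max\Big\{\sum_{k=J}^j\Big[w_k(U_k-U_{j+1})-\frac{a_kw_k^2}2\Big]:\ w_k\ge0,\ \sum_{k=J}^jw_k\le1\Big\}.
\]
This is a $2$-Lipschitz function of $(U_J,\dots,U_{j+1})$, and $T_{K-1}\le\sum_k\tau_k^2/(2a_k)$. We claim that
\begin{equation}\label{incr}
T_j-T_{j-1}\ge\phi_{a_j}(\lambda_j).
\end{equation}
Let $(w_k)_{k<j}$ attain $T_{j-1}$, and let $\bar w$ be their sum. Given $w\in[0,1]$, choose $w_j=(w-\bar w)_+$. Then
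\[
T_j\ge T_{j-1}+(\bar w+w_j)\lambda_j-\frac{a_jw_j^2}2\ge T_{j-1}+w\lambda_j-\frac{a_jw^2}2 ,
\]
and \eqref{incr} follows from \eqref{phi}.

In \eqref{link} we take $\chi=T_j-T_{j-1}$ for $\lambda_j$, and $\chi=\phi_{a_J}(\lambda_*)\le\tau_J^2/a_J$ for $\lambda_*$. By \eqref{balance}, the terms $\E S_n(\chi)$ add up to at most $C\Gamma$.

\emph{Step 3: the long lags.} For $Q\in\sQ$, $Q\ge q_J$, let $j(Q)=\max\{j<K:q_j\le Q\}$. When \eqref{link} is summed over all links, the arguments of $B_Q$ telescope to
\[
a_J\big(e^{(U_J\wedge a_J)/a_J}-1\big)+T_{j(Q)}+U_{j(Q)+1}-U_J .
\]
This is a $7$-Lipschitz function of regular arrays, and it is determined by a cell of $\sP_{j(Q)+1}$. By Lemma \ref{l_block}, the total contribution of the $B_Q$ is at most
\[
C\sum_{Q\in\sQ,\,Q\ge q_J}b(Q)\sum_{t=0}^{j(Q)}\kappa_t\le C\sum_{t\ge0}\kappa_t\,\beta(q_{t\vee J})\le C\Gamma .
\]
Together with \eqref{chain}, this proves the proposition.
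\end{proof}

\begin{proof}[Proof of Theorem \ref{t_max}]
We may assume $\Gamma<\infty$, so that $\sigma_j\to0$. The class $-\sF$ satisfies the same hypotheses, so it is enough to bound $\G_n(f-\pi_Jf)$ from above. Fix $K>J$. With $h_j=u_j-l_j$, define for each $f$
\[
U_j=\min_{J\le k\le j}u_k,\quad\lambda_j=U_j-U_{j+1},\quad
\lambda_*=-\big((u_J-\pi_Jf)\wedge a_J\big),\quad\tau_j=\min_{J\le k\le j}\tau(h_k).
\]
The arrays $\tau_j$ are regular and nonincreasing in $j$, and $\|\tau_j\|_{2,n}\le\sigma_j$. For $k\le m$ we have $\sum_{j=m}^{K-1}\lambda_j\le h_k$. Since $\hat h\le\tau(h)$ for both types of brackets,
\begin{equation}\label{tail}
\sum_{j=m}^{K-1}\hat\lambda_j\le\tau_m .
\end{equation}
Only finitely many conditional expectations occur below, so all inequalities hold outside one null set.

\emph{Step 1: a regular majorant.} We construct an array $\Psi$ which is a $2$-Lipschitz function of $(\tau_J,\dots,\tau_{K-1})$ vanishing at the origin, such that
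\begin{equation}\label{Psi}
\sum_{j=J}^{K-1}\widehat{\phi_{a_j}(\lambda_j)}\le\Psi,\qquad
\widehat{\phi_{a_J}(\lambda_*)}\le2\Psi,\qquad \E S_n(\Psi)\le2\Gamma .
\end{equation}
We will use that $\phi_{a_J}(\lambda_*)\le(h_J\wedge a_J)^2/a_J$, by \eqref{phi}.

For type (a), put
\[
\Psi=2\inf_{x\ge0}\Big\{x+\sum_{j=J}^{K-1}\frac{(\tau_j-x)_+^2}{a_j}\Big\}.
\]
Shifting $x$ shows the Lipschitz property. The choice $x=0$ and \eqref{balance} give the last bound in \eqref{Psi}. Now fix a sample point, an index $i$ and $x\ge0$. Let $m$ be the first index below $K$ with $\tau_m\le2x$, and $m=K$ if there is none. For $j<m$, \eqref{phi} gives
\[
\widehat{\phi_{a_j}(\lambda_j)}\le\frac{\tau_j^2}{2a_j}\le\frac{2(\tau_j-x)^2}{a_j}.
\]
By \eqref{phi} and \eqref{tail}, the terms with $j\ge m$ add up to at most $2x$. This proves the first bound. The second follows from
\[
\widehat{\phi_{a_J}(\lambda_*)}\le\tau_J\wedge\frac{\tau_J^2}{a_J}\le4\Big\{x+\frac{(\tau_J-x)_+^2}{a_J}\Big\}.
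\]

For type (b), put $w_j=1\wedge\sum_{k=J}^jM_i/a_k$, $w_{J-1}=0$ and
\[
\Psi=\sum_{j=J}^{K-1}(w_j-w_{j-1})\tau_j .
\]
This is even $1$-Lipschitz. Since $\lambda_j\le M_i$, we have $\phi_{a_j}(\lambda_j)\le w_j\lambda_j$. Summation by parts and \eqref{tail} give the first bound in \eqref{Psi}. The second follows from $(h_J\wedge a_J)^2/a_J\le w_Jh_J$. The third follows from $(w_j-w_{j-1})h_j\le M_ih_j/a_j=h_j^2/a_j$ and \eqref{balance}.

\emph{Step 2: reduction to regular arrays.} We have
\[
f-\pi_Jf\le U_K-\pi_Jf=(u_J-\pi_Jf-a_J)_+-\lambda_*-\sum_{j=J}^{K-1}\lambda_j .
\]
Let $\sqrt n\,\Xi(\lambda)$ now be the sum in Lemma \ref{l_exp} for $q=1$ and the filtration $(\sG_i)$, with $a=a_j$ for $\lambda_j$ and $a=a_J$ for $\lambda_*$. Then
\[
S_n(\hat\lambda-\lambda)=\Xi(\lambda)+S_n\big(\widehat{\phi_a(\lambda)}\big).
\]
Let $\bar\Xi$ be the sum over all links of $\max_f\Xi(\lambda)$. By Lemma \ref{l_exp} and \eqref{balance}, $\E\bar\Xi\le C\Gamma$.

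Add and subtract the forecast of $U_K-\pi_Jf$. Using \eqref{Psi} and $\hat U_K\le\widehat{\pi_Kf}+\tau_K$, we obtain
\[
S_n(f-\pi_Jf)\le S_n\big((F-a_J)_+\big)+\bar\Xi+S_n(g^f),\qquad
g^f:=\widehat{\pi_Kf}-\widehat{\pi_Jf}+\tau_K+3\Psi .
\]
Moreover $\E S_n(g^f)-\E S_n(f-\pi_Jf)\le2\sqrt n\,\sigma_K+6\Gamma$. Hence
\begin{equation}\label{reduce}
\G_n(f-\pi_Jf)\le S_n\big((F-a_J)_+\big)+\bar\Xi+\G_n(g^f)+2\sqrt n\,\sigma_K+6\Gamma .
\end{equation}

\emph{Step 3: conclusion.} The array $g^f/9$ is regular, and $|g^f|\le8\tau_J$. Let $f,f'$ share a cell of $\sP_j$. Then their $\tau_k$ agree for $k\le j$ and lie in $[0,\tau_j]$ for $k>j$. Also $|\widehat{\pi_Kf}-\widehat{\pi_Kf'}|\le\tau_j$. It follows that $|g^f-g^{f'}|\le8\tau_j$.

So Proposition \ref{p_reg} applies to $g^f/9$, with $\bar\tau=(\widehat{F^2})^{1/2}$. By $(x-a)_+\le(x^2-a^2)_+/a$ and Jensen's inequality, both $\E(\bar\tau_i-a_J)_+$ and $\E(F_i-a_J)_+$ are at most $\E[F_i^2\Ii_{\{F_i>a_J\}}]/a_J$. Take the supremum and the expectation in \eqref{reduce}, and let $K\to\infty$.
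\end{proof}

\begin{proof}[Proof of Corollary \ref{tight}]
Choose $\eta_j>0$ with $\sum_j\kappa_jW(2^{\vt j}\eta_j)<\infty$. Put $\sigma_j=e_{j,n}+\eta_j$ and $E_{J,n}=\sum_{j\ge J}\kappa_jW(2^{\vt j}\sigma_j)$. By subadditivity and \eqref{ent}, $E_J:=J^{-1}+\limsup_nE_{J,n}$ tends to $0$. Fix a large $J$, and let $n$ be so large that $E_{J,n}\le E_J$. We first choose the $q_j$ such that
\begin{equation}\label{Gam}
\Gamma\le CW(E_J).
\end{equation}
If $\vt>\frac12$, take $q_j=q$ constant. Then $\Gamma\le\sqrt qE_J+C\beta(q)$, and we minimize over $q$. If $\vt<\frac12$, let $q_j'$ attain $W(2^{\vt j}\sigma_j)$ and put $q_j=\min_{k\ge j}q_k'$. The first sum in $\Gamma$ is then at most $E_J$. The second is at most
\[
\sum_{k\ge J}\beta(q_k')\sum_{t\le k}\kappa_t\le C\sum_{k\ge J}\kappa_k\beta(q_k')\le CE_J .
\]
This proves \eqref{Gam}.

Since $a_J/\sqrt n\ge\sigma_J^2/\Gamma\ge\eta_J^2/(CW(E_J))$, the last term in Theorem \ref{t_max} tends to $0$ as $n\to\infty$. In case (G), this is Assumption \ref{a_comp}. In case (S), choose the covers independently of $n$ and let $F$ be the maximum of the finitely many widths at level $J$. Thus
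\begin{equation}\label{osc}
\limsup_n\E^*\sup_f|\G_n(f-\pi_Jf)|\le CW(E_J).
\end{equation}

Next let $\xi=f$ or $\xi=f-f'$, with $f,f'\in\sF$. By \eqref{dyadic}, $\G_n(\xi)=S_n(\xi-\hat\xi)+\sum_{Q\in\sQ}B_Q(\hat\xi)$. The first term has $L^2$-norm at most $\|\xi\|_{2,n}$. Use \eqref{Bq} for $Q<q$ and Lemma \ref{l_block} with $j=0$ for $Q\ge q$, and minimize over $q$. This gives
\begin{equation}\label{single}
\E|\G_n(\xi)|\le CW(\|\xi\|_{2,n}).
\end{equation}
In particular, each $\G_n(f)$ is tight.

Given $\eta>0$, take a finite partition $(\sF_\ell)$ of $\sF$, independent of $n$, into sets whose diameter is at most $\eta$ for large $n$. In case (S), it exists because $e_{j,n}\to0$ as $j\to\infty$. For each of the at most $2^{2^{J+1}}$ pairs of cells of $\sP_J$ which meet a common $\sF_\ell$, select one pair of functions, one from each cell, in such an $\sF_\ell$. Applying \eqref{single} to the selected pairs and \eqref{osc} within the cells, we get
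\[
\limsup_n\E^*\max_\ell\sup_{f,f'\in\sF_\ell}|\G_n(f-f')|\le CW(E_J)+C2^{2^{J+1}}W(\eta).
\]
The right side becomes arbitrarily small if we choose first $J$ and then $\eta$. By \cite[Theorem 1.5.6]{VW}, this and the tightness of each $\G_n(f)$ imply asymptotic tightness.
\end{proof}

\subsection{Proofs of Section \ref{sec_clt}}

\begin{proof}[Proof of Theorem \ref{fidi}]
By the Cram\'er--Wold device and polarization, it suffices to consider a centered finite linear combination $\xi$ of elements of $\sF$. Constants may depend on $\xi$.

\emph{Case (S).} The variable $\xi_i$ is a function of the stationary ergodic Markov chain $Z_i$ or $(\eps_i,\eps_{i-1},\dots)$ which generates $\sG_i$. The theorem of Maxwell and Woodroofe \cite{MW} states that the variance of $\G_n(\xi)$ converges, and $\G_n(\xi)$ tends to the normal law with the limiting variance, provided that
\[
\sum_mm^{-3/2}\Big\|\sum_{k=1}^m\E[\xi_k|\sG_0]\Big\|_2<\infty .
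\]
Now $\|\E[\xi_k|\sG_0]\|_2\le\|\E_0\hat\xi_k\|_2$. The latter is nonincreasing in $k$, and it is at most $Cb(k)/\sqrt k$ by regularity and H\"older's inequality. The series is therefore bounded by $C\sum_kk^{-1/2}\|\E_0\hat\xi_k\|_2\le C\beta(1)$.

\emph{Case (G).} Put $\Delta(0)=1$. Since $\sG_i=\sA_i$, we have $P_{i-k}\xi_i=P_{i-k}\hat\xi_i$ for $k\ge1$. By \eqref{proj}, $\|(P_{i-k}\xi_i)_i\|_{2,n}\le C\Delta(k)$ for all $k\ge0$. Orthogonality of the projections gives
\[
\Big|\frac1n\sum_{i=1}^{n-k}\Cov(\xi_i,\xi_{i+k})\Big|\le C\sum_{l\ge0}\Delta(l)\Delta(l+k),
\]
which is summable in $k$. By Assumption \ref{a_clt}(iii) and dominated convergence, the variance of $\G_n(\xi)$ tends to some $v$.

By independence of the innovations, $P_{i-k}$ commutes with the conditional expectation defining $\xi^{(m)}_i$. Therefore
\[
\|\G_n(\xi-\xi^{(m)})\|_2\le\sum_{k\ge0}\min\big\{\|\xi-\xi^{(m)}\|_{2,n},\,C\Delta(k)\big\}.
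\]
By Assumption \ref{a_clt}(ii), this tends to $0$ as $n\to\infty$ and then $m\to\infty$.

The array $\xi^{(m)}$ is $m$-dependent and bounded in $\|\cdot\|_{2,n}$. It inherits the Lindeberg condition from $\xi$, by Jensen's inequality for $x\mapsto(x^2-\eta^2n)_+$. By Orey's theorem \cite{Orey}, the normalized sums of such an array are asymptotically normal whenever their variances converge. Every subsequence has a further subsequence along which the variance of $\G_n(\xi^{(m)})$ converges for all $m$, say to $v_m$. The last display shows that $v_m\to v$ and that $\G_n(\xi)\dto N(0,v)$ along this subsequence. Hence the whole sequence converges.
\end{proof}

\end{document}
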